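# Contraction near the Value Function in Optimal Stopping: An Exact Criterion and the Optimal Modulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Stachurski (2017) proved that the Bellman and Jovanovic operators of an optimal stopping problem are contractions in weighted supremum norms when absolute rewards obey a growth bound. We replace that bound with a necessary and sufficient condition. Rewards need only be integrable at each date, and the discount factor may depend on the state and exceed one. The operators contract on half-spaces containing the finite horizon values and a ball around the fixed point if and only if the option value of waiting stays finite when the discount factor is slightly increased. The same condition is necessary for locally uniform convergence in any normed space of functions that has continuous point evaluations and contains the initial error. We identify the best contraction modulus and give a sharp finite horizon error bound. With balls in place of half-spaces, the criterion extends to dynamic programs with countably many actions.

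**Keywords:** Continuation values, optimal stopping, weighted supremum norms, value iteration

## 1. Introduction

Job acceptance, market exit and option exercise are all stopping decisions. They are usually solved by iterating either the Bellman operator $T$, which acts on value functions, or the operator $Q$ of Jovanovic (1982), which acts on continuation values. Ma and Stachurski (2017, 2019) developed a common theory for the two methods. Their main result (theorem 3.1 of the 2017 paper) makes both operators contractions in weighted supremum norms. It assumes that the discount factor is below one and that expected absolute rewards grow slowly enough.

This assumption requires even the policy of never stopping to have an absolutely summable payoff. It counts large losses against the problem although the agent can avoid them by stopping, and it excludes undiscounted models. We ask what is actually needed for contraction.

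Write the option value of waiting as the value of a stream of one-period gains from delay, and multiply the discount factor of that stream by $\lambda$. Let $\lambda^*$ be the threshold beyond which the option value becomes infinite at some state. Assuming only that rewards are integrable at each date, we prove three results.

First, $\lambda^*>1$ holds if and only if $T$ and $Q$ are contractions in weighted supremum norms on half-spaces that contain the finite horizon values and a ball around the fixed point (theorem 3.1). The weight is explicit. If $\lambda^*\le1$, iteration is not locally uniformly convergent in any normed space of functions with continuous point evaluations that contains the initial error.

Second, when $\lambda^*>1$, the best modulus is the same for $T$ and $Q$, and none of these other norms gives a better rate. It is at most $1/\lambda^*$, and we give a formula for it (theorem 3.2).

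Third, whenever the values involved are finite, the finite horizon error is bounded by the sensitivity of the option value to $\lambda$, with a sharp constant (proposition 3.2).

The theorem of Ma and Stachurski gives contraction on a whole space. We recover this under their assumption (section 3.4). Under ours it can fail in every function space containing the value function (section 5.1), so some restriction of the domain is unavoidable.

Weighted supremum norms in dynamic programming go back to Wessels (1977) and Boyd (1990). Van Hee and Wessels (1978) characterized the processes that admit a weight contracted by all transition kernels. Later work treats rewards unbounded below (Ma, Stachurski and Toda, 2022), vector-valued and local contractions (Toda, 2024; Rincón-Zapatero, 2024), and spectral conditions on discounting (Stachurski and Zhang, 2021; Bloise, Le Van and Vailakis, 2024; Peng, Stachurski and Yeh, 2026). These contraction results control discounting uniformly over policies, including bad ones. Peng, Stachurski and Yeh also show that their condition is equivalent to finiteness of value in finite models with positive rewards. Our criterion covers signed rewards on general state spaces, and it does not reduce to a spectral condition on the optimal policy (section 5.3). For undiscounted stopping, Palczewski and Stettner (2014) and Peng, Stachurski and Yang (2026) obtain optimality without contraction.

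Two ideas come from the theory of convex monotone operators. Stability of the minimal solution below a critical parameter is classical for nonlinear eigenvalue problems (Keller and Cohen, 1967; Crandall and Rabinowitz, 1975; Amann, 1976). That a strict supersolution yields geometric convergence on an order interval is shown in Du (1990), and lemma A.1 is a version of this argument. Akian, Gaubert and Lemmens (2011) study stability of such maps in finite dimensions. To our knowledge, the equivalence proved here, the half-space contraction, the formula for the modulus and the error bound are new.

Section 2 sets up the model and section 3 states the main results. Section 4 allows more than two actions, and section 5 gives applications. The appendices contain the longer proofs.

## 2. Set Up

### 2.1. Preliminaries

Let $(\mathsf Z,\mathscr B)$ be a measurable space. All functions are measurable, inequalities hold at every state, and *finite* means real-valued. Write $a^+=a\vee0$ and $a^-=(-a)^+$. Let $\mathcal U$ be the set of functions from $\mathsf Z$ to $[0,\infty]$. For finite $\kappa\in\mathcal U$, put
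$$\|f\|_\kappa:=\inf\{M\ge0:|f|\le M\kappa\},$$
and let $b_\kappa\mathsf Z$ be the Banach space on which this norm is finite. We allow $\kappa$ to have zeros.

A *function space* is a normed vector space $E$ of finite functions on which each evaluation $f\mapsto f(z)$ is continuous. It need not be complete or a lattice. Examples include $b_\kappa\mathsf Z$, Hölder spaces and reproducing kernel Hilbert spaces. Spaces of equivalence classes, such as $L_p$ of a nonatomic measure, are not included.

Call $A:\mathcal U\to\mathcal U$ *regular* if it is monotone and convex, and $x_j\uparrow x$ implies $Ax_j\uparrow Ax$. In this case $A^n0$ increases to a fixed point, which lies below every $f\in\mathcal U$ with $Af\le f$. For $\lambda>0$, let $x_\lambda$ be the least fixed point of the regular operator $x\mapsto A(\lambda x)$. It increases with $\lambda$. The *critical factor* of $A$ is
$$\sup\{\lambda>0:x_\lambda\text{ is finite}\},\qquad \sup\emptyset:=0.$$

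A finite fixed point $\hat x$ of $A$ is *uniformly attracting* in a function space $E$ if $\hat x\in E$ and, for some $\varepsilon>0$, the numbers
$$a_n:=\sup\{\|A^n(\hat x+e)-\hat x\|:\ e\in E,\ e\ge0,\ \|e\|\le\varepsilon\}$$
are finite and tend to zero. Here the norm of a function outside $E$ is $\infty$. The corresponding *rate* is $\liminf_n a_n^{1/n}$. The definition imposes no speed of convergence.

### 2.2. Optimal Stopping

A stopping problem $(\beta,c,P,r)$ consists of a discount factor $\beta:\mathsf Z\to(0,\infty)$, a finite flow reward $c$, a stochastic kernel $P$ and a finite terminal reward $r$. Let
$$Kf(z):=\beta(z)\int f(z')P(z,\mathrm dz').$$
Our only standing assumption is that
$$K^t(|r|+|c|)\text{ is finite for every }t\in\mathbb N_0. \tag{1}$$

Let $\{Z_t\}$ be $P$-Markov with natural filtration $\{\mathscr F_t\}$, and let $B_t:=\prod_{i<t}\beta(Z_i)$. Stopping at date $n$ pays
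$$G_n:=\sum_{t<n}B_tc(Z_t)+B_nr(Z_n).$$
An almost surely finite stopping time $\tau$ is *admissible* at $z$ if $\mathbb E_z\sup_nG^-_{\tau\wedge n}<\infty$. This excludes doubling strategies. The value and continuation value functions are
$$v^*(z):=\sup_{\tau\text{ admissible}}\mathbb E_zG_\tau,\qquad \psi^*:=c+Kv^*.$$
Under the assumption of Ma and Stachurski (2017), $\sup_n|G_n|$ is integrable (see the proof of their lemma 5.5). Every finite stopping time is then admissible, and $v^*$ is their value function.

With $R\psi:=r\vee\psi$ and $Lv:=c+Kv$, the Bellman and Jovanovic operators are $T:=RL$ and $Q:=LR$. The natural initial conditions are $r$ for $T$ and $\psi_0:=Lr$ for $Q$. The gain from waiting exactly one period is
$$h:=\psi_0-r=c+Kr-r.$$
For $x,\varphi\in\mathcal U$ we have $T(r+x)=r+Sx$ and $Q(\psi_0+\varphi)=\psi_0+\tilde S\varphi$, where
$$Sx:=(h+Kx)^+,\qquad \tilde S\varphi:=K(h+\varphi)^+. \tag{2}$$
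Both $S$ and $\tilde S$ are regular. We call a fixed point $\hat v$ of $T$ uniformly attracting in $E$ if $\hat v-r$ has this property for $S$. We call a fixed point $\hat\psi$ of $Q$ uniformly attracting in $E$ if $\hat\psi-\psi_0$ has it for $\tilde S$.

### 2.3. The Critical Factor

For finite $g$, let $\Lambda(g)$ be the critical factor of $x\mapsto(g+Kx)^+$. Let $u_\lambda$ be the least solution in $\mathcal U$ of $x=(h+\lambda Kx)^+$, and put
$$\lambda^*:=\Lambda(h),\qquad u:=u_1.$$

**Lemma 2.1.** *We have $T^nr\uparrow v^*=r+u$. Moreover, $u_\lambda$ is the value function of the problem $(\lambda\beta,h,P,0)$.*

*Proof.* By (1), each $G_n$ is integrable. Backward induction (Peskir and Shiryaev, 2006, section 1) gives $T^nr(z)=\max_{\tau\le n}\mathbb E_zG_\tau$. Bounded stopping times are admissible. For any admissible $\tau$, Fatou's lemma gives $\mathbb E_zG_\tau\le\liminf_n\mathbb E_zG_{\tau\wedge n}$. Hence $v^*=\lim T^nr=r+\lim S^n0$. The second claim is the first applied to $(\lambda\beta,h,P,0)$, which also satisfies (1). $\square$

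Thus $u$ is the option value of waiting, and $u_\lambda$ is the option value to an agent who discounts the gains $h$ by $\lambda\beta$. It also follows that $v^*=R\psi^*$, that $\psi^*=\psi_0+Ku$, and that $v^*$ and $\psi^*$ are fixed points of $T$ and $Q$.

When $v^*$ is finite, write $d:=\psi^*-r$ for the advantage of continuing. Then $d=h+Ku$ and $u=d^+$.

## 3. Contraction of the Operators

### 3.1. The Criterion

**Assumption 3.1.** $\lambda^*>1$.

By minimality of $u_\lambda$, this holds exactly when there are a $\lambda>1$ and a finite $f\ge0$ with
$$h+\lambda Kf\le f. \tag{3}$$
In this drift condition $h$ keeps its sign, so losses make it easier to satisfy.

When $v^*$ is finite and $\kappa,\ell\in\mathcal U$ are finite, define the half-spaces
$$\mathcal V_\kappa:=\{v\in v^*+b_\kappa\mathsf Z:\ v\le v^*+\kappa\},\qquad
\mathcal C_\ell:=\{\psi\in\psi^*+b_\ell\mathsf Z:\ \psi\le\psi^*+\ell\}.$$
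They are complete under the distances given by $\|\cdot\|_\kappa$ and $\|\cdot\|_\ell$. They contain the unit balls around $v^*$ and $\psi^*$ respectively.

**Theorem 3.1.** *Under (1), the following statements are equivalent.*

1. *Assumption 3.1 holds.*
2. *$v^*$ is finite, and $T$ is a contraction mapping on some $\mathcal V_\kappa$ that contains $r$.*
3. *$v^*$ is finite, and $Q$ is a contraction mapping on some $\mathcal C_\ell$ that contains $\psi_0$.*
4. *$T$ has a uniformly attracting fixed point in some function space.*
5. *$Q$ has a uniformly attracting fixed point in some function space.*

*The fixed points in statements 2–5 are necessarily $v^*$ and $\psi^*$. Moreover, suppose that $\lambda>1$, that a finite $f\ge0$ satisfies (3), and that $0<\varepsilon<1-1/\lambda$. Then statements 2 and 3 hold with*
$$\kappa=\varepsilon(\lambda f-u),\qquad \ell=K\kappa,\qquad\text{and modulus }\ \frac1{\lambda(1-\varepsilon)}.$$

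One can take $f=u_\lambda$ for any $\lambda\in(1,\lambda^*)$. Because $\ell=K\kappa$, the weight for $Q$ depends only on the state variables that enter $K(z,\cdot)$. The dimension reduction that motivates $Q$ is therefore preserved.

The requirement $r\in\mathcal V_\kappa$ is essential. If $\beta<1$ is constant and $v^*$ is finite, then $T$ is trivially a contraction on the functions within bounded distance of $v^*$. However, finding such a function may be as hard as solving the problem.

The proof rests on the following notion. Let $A$ be regular, let $\hat x$ be a finite fixed point, and let $\rho\in(0,1)$. A finite $\kappa\in\mathcal U$ is a *$\rho$-weight for $A$ at $\hat x$* if
$$\kappa\ge\delta\hat x\ \text{ for some }\delta>0,\qquad\text{and}\qquad A(\hat x+\kappa)\le\hat x+\rho\kappa. \tag{4}$$
Since $S(u+\kappa)=(d+K\kappa)^+$, for $A=S$ and $\hat x=u$ the second inequality is equivalent to
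$$K\kappa\le d^-+\rho\kappa. \tag{5}$$
The classical condition is $K\kappa\le\rho\kappa$. Inequality (5) relaxes it by the loss $d^-$ incurred by continuing when it is better to stop.

**Proposition 3.1.** *Let $u$ be finite, let $\kappa$ be a $\rho$-weight for $S$ at $u$, and let $\ell:=K\kappa$. If $0<\varepsilon<1-\rho$, then $r\in\mathcal V_{\varepsilon\kappa}$ and $\psi_0\in\mathcal C_{\varepsilon\ell}$. On these sets, $T$ and $Q$ are contraction mappings of modulus $\rho/(1-\varepsilon)$.*

*Proof.* By (5), $\ell$ is finite. The bounds $0\le u\le\kappa/\delta$ and $0\le Ku\le\ell/\delta$ give the two inclusions. The map $L$ sends $\mathcal V_{\varepsilon\kappa}$ into $\mathcal C_{\varepsilon\ell}$, and $\|Lv-Lv'\|_\ell\le\|v-v'\|_\kappa$.

Put $\rho':=\rho/(1-\varepsilon)<1$ and $D:=\{d+\varepsilon\ell>0\}$. Take $\psi,\psi'\in\mathcal C_{\varepsilon\ell}$. Outside $D$, both lie below $\psi^*+\varepsilon\ell\le r$, so $R\psi=R\psi'$ there. On $D$ we have $d^-\le\varepsilon\ell$, so (5) gives $\ell\le\rho'\kappa$. Therefore
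$$|R\psi-R\psi'|\le\mathbb 1_D\,\|\psi-\psi'\|_\ell\,\ell\le\rho'\|\psi-\psi'\|_\ell\,\kappa.$$
Taking $\psi'=\psi^*$ shows that $R\psi\in v^*+b_\kappa\mathsf Z$ and that $R\psi\le R(\psi^*+\varepsilon\ell)\le v^*+\rho'\varepsilon\kappa$. Thus $R$ maps $\mathcal C_{\varepsilon\ell}$ into $\mathcal V_{\varepsilon\kappa}$. Composing $R$ and $L$ in both orders proves the claim. $\square$

For nonnegative terminal rewards, there is a version that refers only to the original problem.

**Corollary 3.1.** *Let $r\ge0$. The following statements are equivalent.*

1. *$v^*$ is finite, and $T$ is a contraction mapping on some $\mathcal V_\kappa$ with $r,v^*\in b_\kappa\mathsf Z$.*
2. *The value function $w$ of $(\lambda\beta,c,P,r)$ is finite for some $\lambda>1$.*

*In this case $\kappa$ can be any sufficiently small positive multiple of $\lambda w-v^*$.*

### 3.2. The Optimal Modulus

The functional $\Lambda$ also determines how fast the operators can contract. It must be applied to the advantage function, with losses magnified.

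**Theorem 3.2.** *Let assumption 3.1 hold and put*
$$\rho^*:=\inf_{M>0}\frac1{\Lambda(d^+-Md^-)}. \tag{6}$$
*Then $\rho^*\le1/\lambda^*$, and $\rho^*$ equals each of the following four numbers:*

- *the infimum of the moduli in statement 2 of theorem 3.1, and the infimum of those in statement 3;*
- *the infimum of the rates in statement 4, and the infimum of those in statement 5.*

*If $\bar\beta:=\sup\beta<1$, then every modulus in $(\rho^*\vee\bar\beta,1)$ is achieved in statements 2 and 3 with $\inf\kappa>0$ and $\ell=K\kappa$.*

If $r=0$, $c=1$ and $\beta<1$ is constant, then $\rho^*=1/\lambda^*=\beta$. Section 5.1 gives a case in which $\rho^*<1/\lambda^*$.

### 3.3. Error Bounds

The next result describes convergence without reference to a norm. Its first part applies even when $\lambda^*=1$.

**Proposition 3.2.** *Let $n\ge1$.*

1. *If $\lambda>0$, $\lambda\ne1$, and $u$ and $u_\lambda$ are finite, then*
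$$0\le v^*-T^nr\le\frac{u_\lambda-u}{\lambda^n-1}. \tag{7}$$
2. *If $\lambda>1$ and a finite $f\ge0$ satisfies (3), then every finite $v\le r+\lambda f$ satisfies*
$$|T^{n+1}v-v^*|\le\frac f{\lambda^n-1}.$$
3. *Let assumption 3.1 hold and let $\tau^*:=\inf\{t:r(Z_t)\ge\psi^*(Z_t)\}$. Then $v^*(z)-\mathbb E_zG_{\tau^*\wedge n}=O(\rho^n)$ for every $z$ and every $\rho>\rho^*$.*

Bounds for $Q$ follow from $Q^{n+1}=LT^nR$.

Inequality (7) is sharp for every $n$ and $\lambda$. Take $Z_{t+1}=Z_t+1$ on $\mathbb N_0$, constant $\beta$, $r=0$ and $c=\mathbb 1_{\{n\}}$. At state $0$ we have $T^nr=0$ and $u_\lambda=(\lambda\beta)^n$, so equality holds.

### 3.4. Comparison with Earlier Conditions

Ma and Stachurski (2017, assumption 3.1) take a constant $\beta<1$. They assume that $P^n|r|$ and $P^n|c|$ are bounded by an affine function of some $g\ge0$, where $Pg\le mg+\text{const}$ and $\beta m<1$. From this they construct a positive $\kappa_0$ and a $\rho<1$ with $r,c\in b_{\kappa_0}\mathsf Z$ and $K\kappa_0\le\rho\kappa_0$ (their inequality (26)).

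In that setting, a large multiple of $\kappa_0$ satisfies (3) for any given $\lambda<1/\rho$. So assumption 3.1 holds and $u\in b_{\kappa_0}\mathsf Z$. By (5), $M\kappa_0$ is a $\rho$-weight for every $M>0$. Let $M\to\infty$ and then $\varepsilon\to0$ in proposition 3.1. This gives modulus $\rho$ for $T$ on all of $b_{\kappa_0}\mathsf Z$, and for $Q$ on all of $\psi^*+b_{K\kappa_0}\mathsf Z$.

Their $L_p$ theorem assumes a constant $\beta<1$, a stationary distribution $\pi$, and rewards that are at least in $L_1(\pi)$. For $1<\lambda<1/\beta$, the function $W:=\sum_{t\ge0}(\lambda K)^t(|r|+|c|)$ is then $\pi$-integrable, and $\lambda KW\le W$. Hence $\{W<\infty\}$ is absorbing and has full measure. On this set (1) holds, and so does (3) with $f=\sum_{t\ge0}(\lambda K)^th^+$. Theorem 3.1 therefore applies there as well.

More generally, suppose that $T$ is a contraction on a complete function space containing $r$. Then statement 4 of theorem 3.1 holds. Any condition that guarantees such a contraction is thus a special case of assumption 3.1.

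## 4. Beyond Optimal Stopping

The half-spaces in theorem 3.1 come from the binary choice. With balls in their place, the criterion holds for every regular operator.

**Theorem 4.1.** *For a regular operator $A$, the following statements are equivalent.*

1. *The critical factor of $A$ exceeds one.*
2. *$x_1$ is finite, and there is a finite $\kappa\in\mathcal U$ with $x_1\in b_\kappa\mathsf Z$ such that $A$ is a contraction mapping on $\{x\in\mathcal U:|x-x_1|\le\kappa\}$ under $\|\cdot\|_\kappa$.*
3. *$A$ has a uniformly attracting fixed point in some function space.*

*In this case the fixed point in statement 3 is $x_1$. The infimum of the moduli in statement 2 equals the infimum of the rates in statement 3, and it is at most the reciprocal of the critical factor.*

To apply this, consider a dynamic program with countably many actions, finite rewards $g_a$ and discounted transition kernels $K_a$. Its Bellman operator is $Tv=\sup_a(g_a+K_av)$. Let $b$ be a finite function with $b\le Tb$ and with $K_a|b|$ finite for each $a$. Put $h_a:=g_a+K_ab-b$. Then
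$$Ax:=T(b+x)-b=\sup_a(h_a+K_ax)$$
is regular. Here $x_\lambda$ is the limit of the finite horizon values of the program with rewards $h_a$ and kernels $\lambda K_a$. When $\sup_ag_a\ge0$ we may take $b=0$, and $x_\lambda$ is then the limiting value of the original program with all discount factors multiplied by $\lambda$.

## 5. Applications

### 5.1. Exit from a Growing Business

A firm of scale $p_t>0$ earns $p_t\xi_t$ in each period in which it operates, and it can exit for a payoff of zero. The margins $\xi_t$ are IID and uniform on $[-k,1]$, where $k>1$. Scale follows $p_{t+1}=\eta_{t+1}p_t$, where the $\eta_t$ are positive, IID, integrable and independent of the margins. The discount factor is constant. Put $m:=\beta\,\mathbb E\eta_1$.

The assumption of Ma and Stachurski makes $\sum_tK^t|c|$ finite, and so requires $m<1$. We show that the exact range is $m<m_c:=(k+1)/2$.

Let $H(b):=\mathbb E(\xi+b)^+$. This equals $(1+b)^2/(2(k+1))$ for $0\le b\le k$, and $b-(k-1)/2$ for $b\ge k$. The iterates that define $u_\lambda$ have the form $p(\xi+b_n)^+$, with $b_1=0$ and $b_{n+1}=\lambda mH(b_n)$. They remain bounded exactly when
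$$\lambda m\le\max_{b\ge0}\frac b{H(b)}=m_c,$$
the maximum being attained at $b=1$. Hence $\lambda^*=m_c/m$. At $m=m_c$ the value is finite, but statements 2–5 of theorem 3.1 all fail.

Now let $\alpha:=m/m_c<1$. Then $u=p(\xi+b^*)^+$, where $1+b^*=2(1-\sqrt{1-\alpha})/\alpha$. We claim that
$$\rho^*=\gamma:=m\,\mathbb P\{\xi>-b^*\}=1-\sqrt{1-\alpha}.$$
The proof of theorem 3.2 shows that $\rho^*$ is the infimum of the $\rho$ for which $S$ has a $\rho$-weight at $u$.

For the lower bound, let $C:=\{\xi>-b^*\}$ and $K_C:=\mathbb 1_CK$. By (4) and (5), any $\rho$-weight satisfies
$$\rho^n\kappa/\delta\ge K_C^nu=\gamma^{n-1}b^*p\,\mathbb 1_C\qquad(n\ge1).$$
Thus $\rho\ge\gamma$. For the upper bound, small $t>0$ gives
$$\tilde S((b^*+t)p)=b^*p+(\gamma+\alpha t/4)\,tp.$$
So $tp$ is a $(\gamma+\alpha t/4)$-weight for $\tilde S$ at $b^*p$, and lemma A.3 yields $\rho^*\le\gamma$.

Finally, suppose $1<m<m_c$. Then the iterates of $b\mapsto mH(b)$ diverge from large initial values, so $T^n(Mv^*)\to\infty$ pointwise for large $M$. Hence $T$ is not a contraction on the whole of any function space containing $v^*$.

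### 5.2. Search without Discounting

Let $\beta=1$ and let $P$ have a stationary distribution $\pi$. Suppose that there are a finite $V\ge1$ with $\pi V<\infty$, and constants $C_0<\infty$ and $\alpha\in(0,1)$, such that
$$|P^tg-\pi g|\le C_0\alpha^t\|g\|_VV\qquad(g\in b_V\mathsf Z,\ t\ge0). \tag{8}$$
This is $V$-uniform ergodicity (Meyn and Tweedie, 2009, chapter 16). A negative mean flow reward is the usual hypothesis in undiscounted stopping (Palczewski and Stettner, 2014). Under (8), it also delivers contraction.

**Proposition 5.1.** *Let $\beta=1$, let (8) hold, and let $r,c\in b_V\mathsf Z$. If $\pi c<0$, then the statements of theorem 3.1 hold, with $\|\cdot\|_\kappa$ equivalent to $\|\cdot\|_V$. Moreover, $\|T^nv-v^*\|_V\to0$ geometrically for every $v\in b_V\mathsf Z$. If $\pi c>0$, then $v^*\equiv\infty$.*

This covers, for example, undiscounted job search with a constant positive search cost and unbounded, serially correlated offers, provided that (8) holds and $r\in b_V\mathsf Z$.

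### 5.3. Nearly Optimal Delay

The criterion cannot be read from the optimal policy alone. Let $Z_{t+1}=Z_t+1$ on $\mathbb N_0$, let $\beta\in(0,1)$ be constant, let $r=0$, and define $c$ by
$$\beta^{2j}c(2j)=j!,\qquad \beta^{2j+1}c(2j+1)=-(j+2)\,j!.$$
At $z=2j+1$ we have $c(z)+\beta c(z+1)=-\beta^{-z}j!<0$. It follows that $v^*=Tr=c^+$.

It is strictly optimal to continue at even states and to stop at odd ones. Value iteration from $r$ ends after one step, and the transition operator of the optimal policy has square zero.

Nevertheless, under the discount factor $\lambda\beta$, starting at $z=1$ and stopping at date $2n$ pays
$$\beta^{-1}\sum_{j<n}\lambda^{2j}j!\,\big(\lambda(j+1)-(j+2)\big).$$
This tends to infinity for every $\lambda>1$. Thus $\lambda^*=1$, and neither $T$ nor $Q$ has a uniformly attracting fixed point in any function space.

## Appendix A: Some Lemmas

In lemmas A.1 and A.2, $A$ is a regular operator.

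**Lemma A.1.** *If $\lambda>1$ and a finite $f\in\mathcal U$ satisfies $A(\lambda f)\le f$, then $\lambda f-x_1$ is a $(1/\lambda)$-weight at $x_1$. Conversely, let $\kappa$ be a $\rho$-weight at $\hat x$, with $\delta$ as in (4). Then the following hold for $x\in\mathcal U$.*

1. *If $t\in[0,1]$ and $x\le\hat x+t\kappa$, then $Ax\le\hat x+\rho t\kappa$.*
2. *If $M\ge0$ and $x\ge\hat x-M\kappa$, then $Ax\ge\hat x-\rho M\kappa$.*
3. *$\hat x=x_1$, and $x_{1/\theta}$ is finite for $\theta:=(1+\rho\delta)/(1+\delta)<1$.*

*Proof.* Since $Af\le f$, we have $x_1\le f$. Hence $\kappa:=\lambda f-x_1\ge(\lambda-1)x_1$, and
$$A(x_1+\kappa)\le f=(x_1+\kappa)/\lambda\le x_1+\kappa/\lambda.$$

For the converse, part 1 follows by applying $A$ to $x\le(1-t)\hat x+t(\hat x+\kappa)$.

In part 2 we have $\hat x\le[x+M(\hat x+\kappa)]/(1+M)$. Monotonicity and convexity give $(1+M)\hat x\le Ax+M(\hat x+\rho\kappa)$, which is the claim.

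Since $0\ge\hat x-\kappa/\delta$, part 2 gives $\hat x-\rho^n\kappa/\delta\le A^n0\le\hat x$. So $\hat x=x_1$. Finally, $\delta\hat x\le\kappa$ is equivalent to
$$\hat x+\rho\kappa\le\theta(\hat x+\kappa). \tag{9}$$
Thus $f:=\theta(\hat x+\kappa)$ satisfies $A(f/\theta)\le f$, and $x_{1/\theta}\le f$. $\square$

**Lemma A.2.** *Let $\hat x$ be uniformly attracting in $E$, with $\varepsilon$ and $a_n$ as in section 2.1. If $q\in(0,1)$ and $a_N<\varepsilon q^N$ for some $N\ge1$, then $A$ has a $q$-weight at $\hat x$. In particular, it has a $q$-weight for some $q<1$, and for every $q<1$ that exceeds the rate.*

*Proof.* Put $Fe:=A(\hat x+e)-\hat x$ for $e\in\mathcal U$. Then $F$ is regular, and $F^ne=A^n(\hat x+e)-\hat x$. Choose $\delta>0$ with $\delta\|\hat x\|+q^{-N}a_N\le\varepsilon$, and define
$$e_0:=0,\qquad e_{j+1}:=\delta\hat x+q^{-N}F^Ne_j.$$
By induction, $e_j\in E$, $\|e_j\|\le\varepsilon$ and $0\le e_j\le e_{j+1}$. Let $e$ be the pointwise limit.

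For each $i\ge0$, the sequence $(F^ie_j)_j$ is bounded in $E$, by $\varepsilon$ if $i=0$ and by $a_i$ otherwise. Continuity of evaluations makes it bounded at each state. It increases to $F^ie$, so $F^ie$ is finite. Passing to the limit in the recursion gives
$$e=\delta\hat x+q^{-N}F^Ne.$$

Now let
$$\sigma:=\sum_{i=0}^{N-1}q^{-i},\qquad \kappa:=\frac1\sigma\sum_{i=0}^{N-1}q^{-i}F^ie.$$
Then $\kappa$ is finite and $\kappa\ge e/\sigma\ge(\delta/\sigma)\hat x$. Convexity of $F$ and the inequality $q^{-N}F^Ne\le e$ give
$$F\kappa\le\frac1\sigma\sum_{i=0}^{N-1}q^{-i}F^{i+1}e=\frac q\sigma\sum_{i=1}^{N}q^{-i}F^ie\le q\kappa.$$
This is (4). The last assertion follows from $a_n\to0$ and the definition of the rate. $\square$

**Lemma A.3.** *Suppose that $\tilde S$ has a $\rho$-weight $\ell$ at $\hat\varphi$. Then $u$ is finite, $\hat\varphi=Ku$, and $S$ has a $q$-weight at $u$ for every $q\in(\rho,1)$.*

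*Proof.* The function $\hat u:=(h+\hat\varphi)^+$ is finite and satisfies $K\hat u=\hat\varphi$, so $S\hat u=\hat u$. Let $\ell\ge\delta\hat\varphi$ with $\delta>0$, and put
$$y:=(h+\hat\varphi+\ell)^+-\hat u,\qquad \kappa:=y+\delta(q-\rho)\hat u.$$
Then $y\ge0$ is finite, and $Ky=\tilde S(\hat\varphi+\ell)-\hat\varphi\le\rho\ell$. Hence $K\kappa\le q\ell$. By convexity of the positive part,
$$S(\hat u+\kappa)\le(h+\hat\varphi+q\ell)^+\le\hat u+qy\le\hat u+q\kappa.$$
So $\kappa$ is a $q$-weight for $S$ at $\hat u$. Lemma A.1 gives $\hat u=u$. $\square$

## Appendix B: Main Proofs

*Proof of theorem 3.1.* Assume statement 1, and take $\lambda>1$ and $f$ satisfying (3). Then $S(\lambda f)\le f$. By lemma A.1, $u$ is finite and $\lambda f-u$ is a $(1/\lambda)$-weight for $S$ at $u$. Proposition 3.1 gives statements 2 and 3, with the stated weights and modulus.

If statement 2 holds with modulus $\rho$, then $u\in b_\kappa\mathsf Z$. Hence $v^*$ is uniformly attracting in $b_\kappa\mathsf Z$, with radius $1$ and $a_n\le\rho^n$. This is statement 4. In the same way, statement 3 implies statement 5.

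If statement 4 holds at $\hat v$, lemma A.2 gives a weight for $S$ at $\hat v-r$. By part 3 of lemma A.1, $\hat v-r=u$ and $\lambda^*>1$.

If statement 5 holds at $\hat\psi$, lemma A.2 gives a weight for $\tilde S$ at $\hat\psi-\psi_0$. By lemma A.3, $\hat\psi=\psi_0+Ku=\psi^*$ and $S$ has a weight at $u$. Again $\lambda^*>1$. $\square$

*Proof of corollary 3.1.* Suppose $w$ is finite. Lemma 2.1, applied to $(\lambda\beta,c,P,r)$, gives $w=T(\lambda w)\ge r\ge0$. Hence $Tw\le w$, and so $v^*\le w$. The function $\kappa:=\lambda w-v^*$ satisfies $\kappa\ge(\lambda-1)v^*=(\lambda-1)(r+u)$ and
$$T(v^*+\kappa)=w\le v^*+\kappa/\lambda.$$
It is therefore a $(1/\lambda)$-weight for $S$ at $u$, with $r,v^*\in b_\kappa\mathsf Z$. Proposition 3.1 applies.

Conversely, statement 1 gives $\delta>0$ and $\rho<1$ with $\delta v^*\le\kappa$ and $T(v^*+\kappa)\le v^*+\rho\kappa$. As in (9), the right side is at most $w':=\theta(v^*+\kappa)$. Thus $r\vee(c+\theta^{-1}Kw')\le w'$. By induction, $w'$ dominates all finite horizon values of $(\beta/\theta,c,P,r)$. By lemma 2.1, that problem has a finite value function. $\square$

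*Proof of theorem 3.2.* Let $\bar\rho$ be the infimum of the $\rho\in(0,1)$ for which $S$ has a $\rho$-weight at $u$. Lemma A.1 gives $\bar\rho\le1/\lambda^*<1$.

*Step 1: the four infima equal $\bar\rho$.* By proposition 3.1, both infima of moduli are at most $\bar\rho$. A contraction of modulus $\rho$ has rate at most $\rho$, so each infimum of rates is at most the corresponding infimum of moduli. By lemma A.2, together with lemma A.3 in the case of $Q$, every rate is at least $\bar\rho$.

*Step 2: $\sup_M\Lambda(u-Md^-)\ge1/\bar\rho$.* Let $\kappa$ be a $\rho$-weight with $\kappa\ge\delta u$, and let $0<\lambda<1/\rho$. Put $a:=1/(\delta(1-\lambda\rho))$ and $M:=\lambda a$. By (5),
$$u-Md^-+\lambda K(a\kappa)=u+\lambda a(K\kappa-d^-)\le\kappa/\delta+\lambda\rho a\kappa=a\kappa.$$
Hence $\Lambda(u-Md^-)\ge\lambda$.

*Step 3: the reverse inequality.* Let $M>0$ and $1<\lambda<\Lambda(u-Md^-)$. There is a finite $f\ge0$ with
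$$u-Md^-+\lambda Kf\le f.$$
Since $d^-=0$ wherever $u>0$, this implies $f\ge u$. Therefore $\kappa:=\lambda f/M$ satisfies $\kappa\ge(\lambda/M)u$ and
$$K\kappa-d^-=(\lambda Kf-Md^-)/M\le f/M=\kappa/\lambda.$$
By (5), $\kappa$ is a $(1/\lambda)$-weight, so $\lambda\le1/\bar\rho$. Because $u=d^+$, steps 2 and 3 give $\bar\rho=\rho^*$.

Finally, if $\bar\beta<1$ and $\kappa$ is a $\rho$-weight, then (5) shows that $\kappa+1$ is a $(\rho\vee\bar\beta)$-weight. Proposition 3.1 gives the last claim. $\square$

*Proof of proposition 3.2.* Write $y_n:=S^n0=T^nr-r$, so that $y_n\uparrow u$.

For part 1, first let $\lambda>1$ and $\theta:=1/\lambda$. We claim that
$$u\le\theta^nu_\lambda+(1-\theta^n)y_n\qquad(n\ge0). \tag{10}$$
For $n=0$ this says $u\le u_\lambda$. Suppose it holds for $n$, and put $t:=\theta^n$. Its right side is the convex combination
$$\theta t\,(\lambda u_\lambda)+(1-t)\,y_n+(t-\theta t)\cdot0.$$
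Apply $S$, and use $S(\lambda u_\lambda)=u_\lambda$ and $S0\le y_{n+1}$. This gives $u\le\theta tu_\lambda+(1-\theta t)y_{n+1}$, which completes the induction. Rearranging (10) gives (7).

Now let $\lambda<1$ and $S_\lambda x:=S(\lambda x)$. Applying the case just proved to $S_\lambda$, with factor $1/\lambda$, gives
$$u_\lambda-S_\lambda^n0\le\frac{u-u_\lambda}{\lambda^{-n}-1}.$$
Since $S_\lambda^n0\le y_n$, adding $u-u_\lambda$ to both sides yields $u-y_n\le(u-u_\lambda)/(1-\lambda^n)$. This is (7).

For part 2, note that $Kf$ is finite by (3). So $Kv$ is defined, with values in $[-\infty,\infty)$, and $Tv\ge r$. Part 1 and $u_\lambda\le f$ give
$$T^{n+1}v\ge T^nr\ge v^*-\frac f{\lambda^n-1}.$$
In the other direction, $v\le v^*+\kappa$ for the $(1/\lambda)$-weight $\kappa=\lambda f-u$. Part 1 of lemma A.1 then gives
$$T^{n+1}v\le v^*+\lambda^{-n-1}\kappa\le v^*+\lambda^{-n}f\le v^*+\frac f{\lambda^n-1}.$$

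For part 3, we may assume $\rho<1$ and take a $\rho$-weight $\kappa\ge\delta u$. Let $C:=\{d>0\}$ and $K_C:=\mathbb 1_CK$. By (5), $K_C\kappa\le\rho\kappa$. Also $u=\mathbb 1_Ch+K_Cu$ and $\mathbb E_z[G_{t+1}-G_t\mid\mathscr F_t]=B_th(Z_t)$. Therefore
$$\mathbb E_zG_{\tau^*\wedge n}=r(z)+\sum_{t<n}K_C^t(\mathbb 1_Ch)(z)=v^*(z)-K_C^nu(z),$$
and $0\le K_C^nu\le\rho^n\kappa/\delta$. $\square$

*Proof of theorem 4.1.* Let $\kappa$ be a $\rho$-weight at $x_1$, and take $\varepsilon\in(0,1/3]$. By lemma A.1, $A$ maps the set $\{x\in\mathcal U:|x-x_1|\le\varepsilon\kappa\}$ into itself.

For $x,y$ in this set, put $t:=\|x-y\|_\kappa/(1-\varepsilon)$. Then $t\le2\varepsilon/(1-\varepsilon)\le1$, and
$$x\le y+t(1-\varepsilon)\kappa\le(1-t)y+t(x_1+\kappa).$$
Convexity and part 2 of lemma A.1 give
$$Ax-Ay\le t(x_1+\rho\kappa-Ay)\le t\rho(1+\varepsilon)\kappa.$$
Exchanging $x$ and $y$ shows that $A$ has Lipschitz constant $\rho(1+\varepsilon)/(1-\varepsilon)$ on the set. This constant tends to $\rho$ as $\varepsilon\to0$.

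By lemma A.1, a $(1/\lambda)$-weight exists for every $\lambda>1$ below the critical factor. Hence statement 1 implies statement 2, with $\varepsilon\kappa$ in place of $\kappa$. Statement 2 implies statement 3 with $E=b_\kappa\mathsf Z$. Statement 3 implies statement 1 by lemmas A.2 and A.1, which also identify the fixed point. The infima are compared as in step 1 of the proof of theorem 3.2. $\square$

*Proof of proposition 5.1.* By (8), $P$ is bounded on $b_V\mathsf Z$. Hence (1) holds and $h\in b_V\mathsf Z$. Stationarity gives $\pi h=\pi c$.

Suppose $\pi c<0$ and fix $J\ge0$. By dominated convergence, we can choose first $M>0$ large and then $\eta>0$ small so that
$$g:=h\vee(-M)+(JV-M)^++\eta V$$
has $\pi g<0$. By (8), the series $\hat g:=\sum_{t\ge0}(P^tg-\pi g)$ converges in $b_V\mathsf Z$, and
$$\hat g-P\hat g=g-\pi g\ge h+\eta V.$$

Choose $N\ge1$ so that the terms with $t\ge N$ sum to at most $\eta V/2$ in absolute value. The term with $t=0$ is at least $(J+\eta)V-2M$, and every other term is at least $-M$. Therefore $f:=\hat g+2MN$ satisfies
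$$f\in b_V\mathsf Z,\qquad f\ge(J+\eta/2)V,\qquad h+Pf\le f-\eta V.$$
So (3) holds with $\lambda:=1+\eta/\|Pf\|_V$.

Since $0\le u\le f$, the weight $\lambda f-u$ lies between $(\lambda-1)f$ and $\lambda f$. Its norm is therefore equivalent to $\|\cdot\|_V$. Given $v\in b_V\mathsf Z$, take $J:=\|v-r\|_V$. Then $v\le r+\lambda f$, and part 2 of proposition 3.2 gives geometric convergence.

If $\pi c>0$, then (8) gives $\mathbb E_zG_n=\sum_{t<n}P^tc(z)+P^nr(z)\to\infty$ for every $z$. $\square$
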